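# The exact error of the penalized weighted score method in sparse Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, including the constant, the worst-case asymptotic $\ell_1$ error of the penalized weighted score estimator of Jia, Xie and Xu under a standard Gaussian design. We assume that $p/s\to\infty$, that $K=2s\log(p/s)=o(n)$, and that the $s$-sparse signal has norm $(b+o(1))\sqrt{2\log(n/K)}$ with $0\le b<\infty$. On an explicit class of least favourable signals, we prove a sharp lower bound that holds for all penalty levels at once. The optimal penalty is free of the signal strength for $b\le2$ and strictly increasing in $b$ beyond that point. We solve the same problem for the $\ell_1$ penalized likelihood and obtain the exact cost of weighting the score on these signals. It is a factor $\exp(\|\beta^*\|_2^2/8)$ for $b<1$ and a constant multiple of $\sqrt{n/K}$ for $b>2$.

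**Keywords and phrases:** Poisson regression, $\ell_1$ penalization, lower bound, tuning-free, phase transition, Gaussian min-max theorem.

## 1. Introduction

The penalty level of the $\ell_1$ penalized Poisson likelihood has to be matched to unknown intensities [11, 14]. Following the idea of the square root lasso [5], Jia, Xie and Xu [12] removed this dependence by dividing each residual in the score by its standard deviation. Their estimator is

$$\hat\beta_\lambda\in\arg\min_{\beta\in\mathbb R^p}\{f(\beta)+\lambda\|\beta\|_1\},\qquad f(\beta)=\frac2n\sum_{i=1}^n\big(y_ie^{-x_i^\top\beta/2}+e^{x_i^\top\beta/2}\big).$$

They proposed the tuning-free choice

$$\lambda=c\,n^{-1/2}\Phi^{-1}(1-\alpha/2p),\qquad c>1,\tag{1.1}$$

which is studied further in [19]. With probability at least $1-\alpha-o(1)$, they proved that

$$\|\hat\beta_\lambda-\beta^*\|_1\le 3L(1+L)\frac{\lambda s}{\kappa^2},\qquad L=\frac{c+1}{c-1}.\tag{1.2}$$

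Here $s$ is the sparsity and $\kappa^2$ is a restricted eigenvalue of $\nabla^2f(\beta^*)$. The assumptions include a bounded design, $\log p=o(n^{1/5})$ and a small value of $\lambda s/\kappa^2$.

We ask how far (1.2) can be improved, whether a penalty that ignores the signal is as good as one that does not, and what the weighting costs. We answer these questions for the Gaussian design, which [12] considers in Remarks 3.4 and 3.9 and, after standardizing the columns, in its simulations. Thus $(x_i,y_i)$, $i\in[n]$, are independent and

$$x_i\sim N(0,I_p),\qquad y_i\mid x_i\sim\mathrm{Poisson}(\mu_i),\qquad\log\mu_i=x_i^\top\beta^*.$$

Suppose that $p/s\to\infty$, that $K=2s\log(p/s)=o(n)$, and that $B=\|\beta^*\|_2=(b+o(1))\sqrt{2\log(n/K)}$. A signal of fixed norm has $b=0$. The following statements hold on an explicit class of signals, and we show that no other signal gives an asymptotically larger error at the penalties in the first statement.

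* If $b<2$ and $\lambda=c\sqrt{2\log(p/s)/n}$ with $c>1$, the error is $(1+o_P(1))\lambda se^{-B^2/8}$. No penalty, even one chosen with knowledge of $\beta^*$, improves on this by more than the factor $c$.
* If $b>2$, a different formula holds. The error blows up as $c\downarrow1$, and the best $c$ lies between $\sqrt{b-1}$ and $\sqrt{b+1}$. Optimal tuning is then no longer free of the signal.
* When both are optimally tuned, the weighted score estimator is worse than the penalized likelihood by a factor that we compute exactly. For every $b>0$ this factor grows as a power of $n/K$.

The closest exact results concern other losses or other regimes. For linear regression, the role of $\sqrt{2\log(p/s)/n}$ is established in [3, 16], and [4] gives first order expansions for the squared and logistic losses. Exact errors of regularized M-estimators with $n$ proportional to $p$ are found in [17]. We take from [17, 18] the use of Gordon's comparison inequality [9] and of Moreau envelopes, and from [2, 12] the control of the third derivative by the second. The effect of the signal strength under a Gaussian design is studied in [10] for logistic regression. For Poisson regression, Lerasle and Roche [13] prove existence conditions and risk upper bounds for the unpenalized likelihood estimator. The mechanism behind our transition, in which a sum of lognormal variables is dominated by its largest terms, is known from the random energy model [6, 7]. To our knowledge, the exact errors obtained here are new for both Poisson estimators.

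Section 2 introduces the quantity that replaces $\kappa^2$. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. The proofs are in Appendix A.

### Notations and definitions

Let $X=(x_1,\dots,x_n)^\top$, $T=\mathrm{supp}(\beta^*)$ and $s=|T|\ge1$. The letter $Z$ denotes a standard normal variable, $\Phi$ its distribution function, and $\bar\Phi=1-\Phi$. Put

$$B=\|\beta^*\|_2,\quad K=2s\log\frac ps,\quad q=\frac Kn,\quad z=\Phi^{-1}(1-q),\quad\lambda_0=\sqrt{\frac{2\log(p/s)}n}.$$

All parameters may depend on $n$. Limits are taken as $n\to\infty$, and limits of random variables are in probability. We write $a_n\sim b_n$ if $a_n/b_n\to1$. Penalty levels are positive and may be random. Statements about an estimator hold for every minimizer of its objective.

## 2. The two penalized methods

### 2.1. The penalized likelihood revisited

We compare $\hat\beta_\lambda$ with

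$$\bar\beta_\lambda\in\arg\min_{\beta\in\mathbb R^p}\{\bar f(\beta)+\lambda\|\beta\|_1\},\qquad\bar f(\beta)=\frac1n\sum_{i=1}^n\big(e^{x_i^\top\beta}-y_ix_i^\top\beta\big).$$

Both losses are convex and bounded below, so both estimators exist.

At $\beta^*$, observation $i$ contributes expected curvature $\sqrt{\mu_i}$ to $f$ and $\mu_i$ to $\bar f$. These are distributed as $e^{\sigma Z}$, with $\sigma=B/2$ and $\sigma=B$ respectively. In both cases the smallest eigenvalue of the expected Hessian is $\mathbb Ee^{\sigma Z}=e^{\sigma^2/2}$.

### 2.2. Effective curvature

An $\ell_1$ penalized estimator can use coordinates outside $T$ to fit about $K$ observations, at a cost comparable to its shrinkage. The observations of largest curvature therefore resist shrinkage less than the Hessian suggests. This motivates a capped mean.

**Definition 2.1** (Effective curvature)**.** For $\sigma>0$, let $\eta=\eta(\sigma)>0$ and $m(\sigma)$ be given by

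$$\mathbb E\frac{\eta e^{\sigma Z}}{1+\eta e^{\sigma Z}}=q,\qquad m(\sigma)=\mathbb E\frac{e^{\sigma Z}}{1+\eta e^{\sigma Z}}=\frac q\eta.$$

**Lemma 2.2.** *Let $q\to0$ and $\sigma/z\to k\in[0,\infty)$. Then $m(\sigma)=q^{-k^2+o(1)}$ if $k\le1$, and $m(\sigma)=q^{-(2k-1)+o(1)}$ if $k\ge1$. More precisely,*

$$m(\sigma)\sim e^{\sigma^2/2}\quad(k<1),\qquad m(\sigma)\sim\Big(\frac{\pi/k}{\sin(\pi/k)}\Big)^kqe^{\sigma z}\quad(k>1).$$

## 3. Sharp bounds on $\|\hat\beta-\beta^*\|_1$

The upper bounds use the first two conditions below. The lower bounds use all three.

**Condition (I).** *$p/s\to\infty$ and $q\to0$.*

**Condition (II).** *$B/z\to b\in[0,\infty)$.*

**Condition (III).** *$\|\beta^*\|_1=o(\sqrt s\,B)$ and $\min_{j\in T}|\beta_j^*|/\lambda_0\to\infty$.*

**Remark 3.1.** Under Condition (I), $z\sim\sqrt{2\log(n/K)}$. Signals that satisfy Condition (III) exist whenever $s\to\infty$ and $B\ge1$. For instance, take $s-1$ coordinates equal to $Bq^{1/4}/\sqrt s$, and choose one more so that the norm is $B$.

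For $c>1$ define

$$R_b(c)=\begin{cases}c,&b\le2,\\[2pt] c\,d^{\,b/2-1}(1+d)\ \text{ with }\ d=\dfrac{1-2/b}{1-c^{-2}},&b>2.\end{cases}$$

Put $R_b^*=\inf_{c>1}R_b(c)$, and define the normalized error

$$\mathrm{Err}(\lambda)=\frac{m(B/2)}{s\lambda_0}\|\hat\beta_\lambda-\beta^*\|_1.$$

**Theorem 3.2.** *Let Conditions (I) and (II) hold.*

*(i) If $\lambda/\lambda_0\to c\in(1,\infty)$, then $\mathrm{Err}(\lambda)\le R_b(c)+o_P(1)$.*

*(ii) Let Condition (III) hold and let $\lambda/\lambda_0\to c$. Then $\mathrm{Err}(\lambda)\to R_b(c)$ if $1<c<\infty$, and $\mathrm{Err}(\lambda)\to\infty$ if $c<1$ or $c=\infty$.*

*(iii) Under Condition (III), $\inf_{\lambda>0}\mathrm{Err}(\lambda)\to R_b^*$.*

The infimum in (iii) is taken for each sample, so the lower bound covers cross-validation and every other selection rule.

**Remark 3.3.** For $b<2$, Theorem 3.2(i) reads $\|\hat\beta_\lambda-\beta^*\|_1\le(1+o_P(1))\lambda se^{-B^2/8}$. This is (1.2) with $\kappa^2$ replaced by the smallest eigenvalue of the expected Hessian and $3L(1+L)$ replaced by 1. By (ii), the constant 1 cannot be lowered. The sparsity only has to satisfy $s\log(p/s)=o(n)$. If $\alpha$ is fixed and $\log s=o(\log p)$, then (1.1) is asymptotic to $c\lambda_0$, so for $b\le2$ it is within the factor $c$ of the best penalty.

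The next theorem shows that this optimality stops at $b=2$.

**Theorem 3.4.** *(i) For $b>2$, the function $R_b$ has a unique minimizer $c^*(b)$. It is strictly increasing in $b$ and satisfies $b-1<c^*(b)^2<b+1$. Moreover, for all $c>1$,*

$$\frac{R_b(c)}{R_b^*}\ge\frac{(1-c^{-2})^{1-b/2}}{2e\sqrt b}.$$

*(ii) Put $c^*(b)=1$ for $b\le2$. Under Conditions (I)–(III), $\mathrm{Err}(\lambda)\to R_b^*$ implies $\lambda/\lambda_0\to c^*(b)$. In particular, a penalty computed from $X$ and $s$ alone cannot attain $R_b^*$ for two different values of $b\in[2,\infty)$.*

We turn to the likelihood. For $b\le1$ and $c>1$, put $\bar R_b(c)=c$. For $b>1$ and $c>0$, put

$$\bar R_b(c)=c\,d^{\,b-1}(1+d),\quad\text{where }d>0\text{ solves }\ \frac{b-1}d+\frac{d^{1-b}}{c^2}=b.$$

Let $\bar R_b^*$ be the infimum of $\bar R_b$, and let

$$\overline{\mathrm{Err}}(\lambda)=\frac{\sqrt{m(B)}}{s\lambda_0}\|\bar\beta_\lambda-\beta^*\|_1.$$

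For $b>1$, eliminating $c$ gives $\bar R_b(c)^2=(1+d)^2d^b/(1+b(d-1))$. Bernoulli's inequality then shows that $\bar R_b^*\ge1$.

**Theorem 3.5.** *Let Conditions (I) and (II) hold.*

*(i) If $\lambda/(\lambda_0\sqrt{m(B)})\to c$ with $c$ in the domain of $\bar R_b$, then $\overline{\mathrm{Err}}(\lambda)\le\bar R_b(c)+o_P(1)$.*

*(ii) Under Condition (III), equality holds in (i). If instead $c=\infty$, then $\overline{\mathrm{Err}}(\lambda)\to\infty$.*

*(iii) Under Condition (III), $\inf_{\lambda>0}\overline{\mathrm{Err}}(\lambda)\to\bar R_b^*$.*

The penalty in (i) can be computed from the counts when $s$ is known.

**Lemma 3.6.** *Let Conditions (I) and (II) hold.*

*(i) With probability tending to one, the equation $\sum_{i=1}^n\hat\eta y_i/(1+\hat\eta y_i)=K$ has a unique positive root, and $\hat m=q/\hat\eta$ satisfies $\hat m/m(B)\to1$.*

*(ii) If $b>1$, then $\|\nabla\bar f(\beta^*)\|_\infty/(\lambda_0\sqrt{m(B)})\to\infty$.*

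Thus, for $b>1$ and under Condition (III), the usual rule $\lambda\ge\|\nabla\bar f(\beta^*)\|_\infty$ loses an unbounded factor. The likelihood has to be penalized below the level of its score.

Dividing Theorem 3.2(iii) by Theorem 3.5(iii) and applying Lemma 2.2 gives the cost of weighting.

**Theorem 3.7** (Efficiency loss)**.** *Under Conditions (I)–(III),*

$$Q_n:=\frac{\inf_{\lambda>0}\|\hat\beta_\lambda-\beta^*\|_1}{\inf_{\lambda>0}\|\bar\beta_\lambda-\beta^*\|_1}=(1+o_P(1))\frac{R_b^*}{\bar R_b^*}\,\frac{\sqrt{m(B)}}{m(B/2)}.$$

*In particular, $Q_n\sim e^{B^2/8}$ for $b<1$, and $Q_n\sim C_b\sqrt{n/K}$ with a constant $C_b>0$ for $b>2$. For all $b$,*

$$\frac{\log Q_n}{\log(n/K)}\to\begin{cases}b^2/4,&b\le1,\\ b-b^2/4-1/2,&1\le b\le2,\\ 1/2,&b\ge2.\end{cases}$$

**Remark 3.8.** In fixed dimension the unweighted score is the optimal estimating function [8]. The factor $e^{B^2/8}$ is the classical ratio of standard errors in directions orthogonal to $\beta^*$. Theorem 3.7 shows that this ratio stays exact for $b<1$ and is wrong by a power of $n/K$ for $b>1$. By Lemma 3.6(i), the likelihood with the data-driven penalty $2\lambda_0\sqrt{\hat m}$ realizes the gain up to a factor depending only on $b$.

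## 4. An example

Let $p=n^2$, $s=\lceil\log n\rceil$ and $B=b\sqrt{2\log n}$, and take the signal of Remark 3.1. The choice (1.1) with $c=1.1$, which is used in the experiments of [12], has limiting normalized error $R_b(1.1)$. The table evaluates the formulas of Section 3. It is not a simulation.

| $b$ | $c^*(b)$ | $R_b^*$ | $R_b(1.1)$ | $Q_n$, up to $n^{o(1)}$ |
|---|---|---|---|---|
| 1/2 | 1 | 1 | 1.1 | $n^{1/16}$ |
| 1 | 1 | 1 | 1.1 | $n^{1/4}$ |
| 2 | 1 | 1 | 1.1 | $n^{1/2}$ |
| 3 | 1.64 | 1.83 | 4.45 | $n^{1/2}$ |
| 4 | 1.95 | 2.22 | 12.3 | $n^{1/2}$ |
| 6 | 2.43 | 2.82 | 78.6 | $n^{1/2}$ |

For comparison, the constant $3L(1+L)$ in (1.2) equals 1386 at $c=1.1$.

## 5. Conclusion

Under a Gaussian design and Conditions (I) and (II), the error bound for the weighted score estimator can be improved to the value in Theorem 3.2 and no further. On the least favourable signals, the tuning-free penalty is nearly optimal for this estimator when $b\le2$ and $\log s=o(\log p)$. The weighting itself costs a power of $n/K$ as soon as $b>0$. The results are asymptotic. We have not treated correlated designs or the range $B/z\to\infty$.

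## Appendix A: Proofs

We use two standard facts about convex functions on an open convex set. Pointwise convergence, deterministic or in probability, is uniform on compact sets [1, Theorem II.1]. If the functions and their limit are differentiable, the gradients converge in the same sense [15, Theorem 25.7].

### A.1. The effective curvature

**Proof of Lemma 2.2.** Let $a=\min(1,1/k)$, $S(v)=e^v/(1+e^v)$ and $J(v)=\mathbb ES(v+\sigma Z)$, so that $J(\log\eta)=q$. As a convolution of log-concave functions, $J$ is log-concave. Since $\frac12\min(1,e^v)\le S(v)\le\min(1,e^v)$, Laplace's method gives, for $x>0$,

$$-\frac{\log J(-xz^2)}{z^2}\to\Lambda(x)=\min_w\Big\{\frac{w^2}2+(x-kw)_+\Big\}=\begin{cases}x^2/(2k^2),&x\le k^2,\\x-k^2/2,&x\ge k^2.\end{cases}$$

The function $\Lambda$ is strictly increasing and continuously differentiable. The root of $\Lambda(x_0)=1/2$ is $x_0=(1+k^2)/2$ for $k\le1$ and $x_0=k$ for $k\ge1$, and $\Lambda'(x_0)=a$. As $-\log q\sim z^2/2$, we get $-z^{-2}\log\eta\to x_0$. This gives the two exponents.

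If $k<1$, write $m(\sigma)=e^{\sigma^2/2}\mathbb E(1+\eta e^{\sigma^2+\sigma Z})^{-1}$. The expectation tends to one, because $\log\eta+\sigma^2+\sigma Z=z^2\{(k^2-1)/2+o_P(1)\}$.

If $k>1$, then for fixed $v$,

$$\frac{J(v-\sigma z)}q=\int S'(w)\frac{\bar\Phi(z+(w-v)/\sigma)}{\bar\Phi(z)}\,dw\to\int S'(w)e^{-a(w-v)}\,dw=e^{av}\frac{\pi a}{\sin\pi a}.$$

Dominated convergence applies because $S'(w)\le e^{-|w|}$ and, by log-concavity of $\bar\Phi$, the ratio is at most $e^{-a_n(w-v)}$ with $a_n=\Phi'(z)/(\sigma q)\to a<1$. Hence $\eta\sim e^{-\sigma z}(\sin(\pi a)/(\pi a))^{1/a}$, as claimed. □

**Lemma A.1.** *In the setting of Lemma 2.2, put $a=\min(1,1/k)$, $\zeta^2=1+a^2\sigma^2$, $m=m(\sigma)$ and $W_t=e^{\sigma Z}/(1+t\eta e^{\sigma Z})$. For large $n$ we have $\eta\le3q$ and $m\ge1/3$. For fixed $t,C>0$,*

$$\mathbb EW_t\sim mt^{a-1},\qquad\mathbb E[W_tZ^2]\sim\zeta^2mt^{a-1},\qquad\mathbb E[W_te^{C|Z|/\zeta}]=O(m).$$

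**Proof.** The first claim follows from $q\ge\eta/(2+2\eta)$.

The functions that converge to $\Lambda$ above are convex, so their derivatives converge. Thus $(J'/J)(\log\eta+v)\to a$ and $J(\log\eta+v)/q\to e^{av}$, locally uniformly in $v$. Since $|S'''|$ is bounded by a multiple of $S$, the third derivatives of $J(\log\eta+\cdot)/q$ are locally bounded. The second derivatives therefore converge as well.

Now $t\eta W_t=S(\log(t\eta)+\sigma Z)$, and the three estimates follow from

$$\mathbb E[Z^2S(v+\sigma Z)]=J(v)+\sigma^2J''(v),$$

$$\mathbb E[e^{xZ}S(v+\sigma Z)]=e^{x^2/2}J(v+x\sigma)\le e^{x^2/2+|x|\sigma}J(v),$$

together with $\zeta\ge1$ and $\sigma/\zeta\le1/a$. □

### A.2. A law of large numbers for the loss

From now on Conditions (I) and (II) hold. We treat the weighted score (Case W) and the likelihood (Case L) together. In the table, $m=m(\sigma)$.

| | $\sigma$ | $a$ | $\omega$ | $r$ | $\lambda_*$ |
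|---|---|---|---|---|---|
| W | $B/2$ | $\min(1,2/b)$ | $1$ | $\sqrt q/m$ | $\lambda_0$ |
| L | $B$ | $\min(1,1/b)$ | $a$ | $\sqrt{q/m}$ | $\lambda_0\sqrt m$ |

In both cases $r\le3\sqrt q\to0$, and

$$N:=nmr^2=Kr^2/\eta=n\lambda_*r\sqrt s.\tag{A.1}$$

Note that $N=n\eta$ in Case W and $N=K$ in Case L.

Let $\theta=\beta^*/B$, $\Pi=I-\theta\theta^\top$ and $\mathbf Z=X\theta=(Z_1,\dots,Z_n)^\top$, so that $\mu_i=e^{BZ_i}$. Define $\mathcal D(u)=\sum_i\ell_i(u_i)$, where

$$\ell_i(u)=\begin{cases}2y_i\mu_i^{-1/2}(e^{-u/2}-1)+2\mu_i^{1/2}(e^{u/2}-1)&\text{in Case W},\\ \mu_i(e^u-1)-y_iu&\text{in Case L}.\end{cases}$$

Then $\mathcal D(X\delta)/n$ is the increment of the loss from $\beta^*$ to $\beta^*+\delta$. In both cases $\ell_i''>0$ and $|\ell_i'''|\le\ell_i''$.

Let $g\sim N(0,I_n)$ be independent of the data. For $v\in\mathbb R^2$ and $t>0$, put $u=r(v_1\mathbf Z/\zeta+v_2g)$ and

$$V_n(v,t)=\frac1N\min_{w\in\mathbb R^n}\Big\{\mathcal D(w)+\frac{\|w-u\|_2^2}{2t\eta}\Big\}.\tag{A.2}$$

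**Lemma A.2.** *Uniformly on compact subsets of $\mathbb R^2\times(0,\infty)$, we have $V_n(v,t)\to\frac12(\|v\|_2^2t^{a-1}-t^\omega)$, and $\partial_tV_n$ converges to the derivative of this limit.*

**Proof.** The function $V_n$ is jointly convex and differentiable, so we may fix $(v,t)$. Put $\tau=t\eta$. Dropping the index $i$, write

$$\xi=-\ell'(0),\qquad H=\ell''(0),\qquad A=\frac H{1+\tau H},\qquad U=u+\tau\xi.$$

*Step 1: quadratic approximation.* Let $\tilde\ell(w)=\ell(w)+\xi w\ge0$. One observation contributes

$$\min_w\Big\{\tilde\ell(w)+\frac{(w-U)^2}{2\tau}\Big\}-\xi u-\frac{\tau\xi^2}2$$

to $NV_n$. If $\tilde\ell$ is replaced by $Hw^2/2$, the minimum becomes $AU^2/2$ and is attained at $w_0=U/(1+\tau H)$. We claim that the contribution equals

$$\tfrac12AU^2-\xi u-\tfrac12\tau\xi^2+O(A\Xi),\qquad\Xi=\begin{cases}|U|^3e^{|U|},&\tau H\le1,\\(|U|^3+U^4)/(\tau H)^2,&\tau H>1.\end{cases}\tag{A.3}$$

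We use $He^{-|w|}\le\ell''(w)\le He^{|w|}$ and distinguish three cases.

* Let $\tau H\le1$. Both minimizers lie between $0$ and $U$, so the ratio of the two minima is between $e^{-|U|}$ and $e^{|U|}$.
* Let $\tau H>1$ and $|w_0|\le1/4$. The true minimizer solves $w+\tau\tilde\ell'(w)=U$, and $|\tilde\ell'(w)|\ge H|w|/2$ for $|w|\le1/2$. Hence it satisfies $|w|\le2|w_0|$. On that interval the two objectives differ by $O(H|w_0|^3)=O(A\Xi)$.
* Let $\tau H>1$ and $|w_0|>1/4$. Both minima lie in $[0,U^2/(2\tau)]$, and $U^2/(2\tau)\le AU^2\le16AU^2w_0^2\le16A\Xi$.

This proves (A.3).

*Step 2: the main term.* In Case L we have $A=W_t$. In Case W,

$$\xi=\frac{y-\mu}{\sqrt\mu},\qquad H=\sqrt\mu+\frac\xi2,\qquad|\xi|\le2H.$$

The map $H\mapsto H/(1+\tau H)$ has second derivative in $[-2\tau,0]$, so $W_t-\tau/4\le\mathbb E[A\mid Z]\le W_t$. Also $\tau=o(m)$. In both cases Lemma A.1 gives

$$n\mathbb E[Au^2]=N(\|v\|_2^2t^{a-1}+o(1)),\qquad n\mathbb E[A^2u^4]\le\frac n\tau\mathbb E[Au^4]=O(N^2/K).$$

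Since $K\to\infty$, Chebyshev's inequality yields

$$N^{-1}\sum_iA_iu_i^2\to\|v\|_2^2t^{a-1}.\tag{A.4}$$

*Step 3: Case L.* Here $\xi=y-\mu$, $H=\mu$ and $\tau=tr^2$. The explicit terms in (A.3) equal

$$\tfrac12Au^2-\frac{\xi u+\tau\xi^2/2}{1+\tau\mu}.$$

The fraction has mean $\tau\mathbb EW_t/2\sim qt^a/2$. Since $\mathbb E[\xi^4\mid Z]=\mu+3\mu^2$, its second moment is $O(\mathbb E[W_tu^2]+\tau\mathbb EW_t)=O(q)$. Therefore

$$\frac1K\sum_i\frac{\xi_iu_i+\tau\xi_i^2/2}{1+\tau\mu_i}\to\frac{t^a}2.\tag{A.5}$$

For the remainder, take $n$ so large that $\tau\le1$. If $\tau\mu\le1$, the Poisson moment generating function gives $\mathbb E[e^{\sqrt\tau|\xi|}\mid Z]\le2e$. If $\tau\mu>1$, then $\mathbb E[(\tau\xi)^4\mid Z]\le4\tau^2(\tau\mu)^2$. In either case $\mathbb E[\Xi\mid Z]\le Cr^3e^{C|Z|/\zeta}$, with $C$ depending on $(v,t)$. By Lemma A.1, $n\mathbb E[A\Xi]=O(rN)=o(N)$. Together with (A.4) and (A.5), this settles Case L.

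*Step 4: Case W.* Since $|\xi|\le2H$, we have $\Xi\le Ce^{|u|}(|u|^3+\tau^2\xi^2)$. Lemma A.1 gives $n\mathbb E[A|u|^3e^{|u|}]=O(rN)$. Using $\tau A\le\min(1,\tau H)$ and $\mathbb E[\xi^3\mid Z]=\mu^{-1/2}$, we find

$$\mathbb E[\tau A\xi^2\mid Z]\le\chi:=\min\{1,\tau(\mu^{1/2}+\mu^{-1/2})\}.$$

By the symmetry of $Z$, $\mathbb E\chi\le4\tau\mathbb EW_t=O(q)$. The Cauchy–Schwarz inequality then gives

$$n\mathbb E[A\tau^2\xi^2e^{|u|}]\le n\tau\mathbb E[\chi e^{|u|}]=O(N\sqrt q).$$

So the remainders in (A.3) sum to $o_P(N)$. The same bound, with (A.4) and Cauchy–Schwarz, shows that $\sum A_iU_i^2=\sum A_iu_i^2+o_P(N)$. The sum $\sum\xi_iu_i$ is centered, with variance $O(nr^2)=O(N^2/K)$.

It remains to check that $n^{-1}\sum\xi_i^2\to1$, which gives $\tau\sum\xi_i^2/N\to t$. Since $B=O(\sqrt{\log n})$, we have $\mathbb P(\mu<n^{-1/2})\to0$. The observations with $\mu_i<n^{-1/2}$ thus contribute $o(n)$ in expectation. The sum over the others has mean $n-o(n)$ and variance at most $n(3+\sqrt n)$. □

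### A.3. Reduction to two variables

We use the following form of the Gaussian min-max theorem [9], [18, Theorem 3].

**Lemma A.3.** *Let $G\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $\gamma\in\mathbb R^p$ have independent standard normal entries. Let $\mathcal S\subset\mathbb R^p$ and $\Psi\subset\mathbb R^n$ be compact, let $h$ be continuous on $\mathcal S\times\Psi$, and let $\Pi$ be a fixed $p\times p$ matrix. Put*

$$M_1=\min_{\delta\in\mathcal S}\max_{\psi\in\Psi}\{\psi^\top G\Pi\delta+h(\delta,\psi)\},$$

$$M_2=\min_{\delta\in\mathcal S}\max_{\psi\in\Psi}\{\|\Pi\delta\|_2\,g^\top\psi-\|\psi\|_2\,\gamma^\top\Pi\delta+h(\delta,\psi)\}.$$

*Then $\mathbb P(M_1<x)\le2\mathbb P(M_2\le x)$ for all $x$. If both sets are convex and $h$ is convex-concave, then also $\mathbb P(M_1>x)\le2\mathbb P(M_2\ge x)$.*

The cited statement has $\Pi=I$. An invertible $\Pi$ is a change of variables, and the general case follows by taking limits.

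Given $\mathbf Z$ and the counts, $X$ is distributed as $\mathbf Z\theta^\top+G\Pi$. Write $\mathcal D(u)=\sup_\psi\{\psi^\top u-\mathcal D^*(\psi)\}$, where $\mathcal D^*$ is the convex conjugate and $\psi$ ranges over $\prod_i\ell_i'(\mathbb R)$. Lemma A.3 then compares $\mathcal D(X\delta)$ with

$$\mathcal A(\delta)=\sup_\psi\{\psi^\top u-\|\psi\|_2\Gamma-\mathcal D^*(\psi)\},\qquad u=(\theta^\top\delta)\mathbf Z+\|\Pi\delta\|_2\,g,\quad\Gamma=\gamma^\top\Pi\delta.$$

The range of $\psi$ is not compact, so we first apply the lemma to the boxes $\prod_i\ell_i'([-j,j])$, on which $\mathcal D^*$ is continuous. As $j\to\infty$, the inner maxima form increasing sequences of continuous functions of $\delta$. Their minima over the compact set $\mathcal S$ therefore increase to the minima of the limits, and both inequalities pass to the limit.

The vector $u$ is the one in (A.2), with $v=v(\delta)=r^{-1}(\zeta\theta^\top\delta,\|\Pi\delta\|_2)$. Let $\hat w$ be the minimizer in (A.2). Then

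$$\mathcal A(\delta)\ge NV_n(v,t)-\frac{\Gamma_+^2}{2t\eta},\qquad\text{and}\qquad\mathcal A(\delta)\le\mathcal D(\hat w)\ \text{ if }\ \|u-\hat w\|_2\le\Gamma.\tag{A.6}$$

For the first inequality, take $\psi=\nabla\mathcal D(\hat w)=(u-\hat w)/(t\eta)$ and use $\|\psi\|_2\Gamma\le t\eta\|\psi\|_2^2/2+\Gamma_+^2/(2t\eta)$. For the second, use $\psi^\top u-\|\psi\|_2\Gamma\le\psi^\top\hat w$.

Define

$$\rho(\delta)=\|v(\delta)\|_2,\qquad\nu(\delta)=\frac{\|\delta_{T^c}\|_1}{r\sqrt s},\qquad\mathcal L(\rho,\nu)=\frac12\sup_{t>0}\Big\{\rho^2t^{a-1}-t^\omega-\frac{\nu^2}t\Big\}.$$

Since $\zeta\ge1$ and $\theta$ is supported on $T$,

$$\frac{\|\delta_T\|_1}{r\sqrt s}\le\frac{\|\delta\|_2}r\le\rho(\delta),\qquad\rho(\delta_T)\le\rho(\delta).\tag{A.7}$$

For $\nu>0$, the supremum in $\mathcal L$ is attained at a unique $t$, and $\mathcal L$ is continuously differentiable. At this $t$,

$$\nu^2=(1-a)\rho^2t^a+\omega t^{1+\omega},\qquad\partial_\rho\mathcal L=\rho t^{a-1},\qquad\partial_\nu\mathcal L=-\nu/t.\tag{A.8}$$

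**Lemma A.4.** *Fix positive numbers $\varepsilon,t,M,\rho,\nu$. Let $\delta^0$ be a deterministic sequence of vectors supported on $T$ with $\rho(\delta^0)\le\rho$. The following hold with probability tending to one.*

*(i) For all $\delta$ with $\rho(\delta)\le M$ and $\nu(\delta)\le M$,*

$$\mathcal D(X\delta)/N\ge\tfrac12\{\rho(\delta)^2t^{a-1}-t^\omega-\nu(\delta)^2/t\}-\varepsilon.$$

*(ii) Some $\delta$ with $\delta_T=\delta^0$ and $\nu(\delta)\le\nu$ satisfies $\mathcal D(X\delta)/N\le\mathcal L(\rho,\nu)+\varepsilon$.*

**Proof.** By the first and second parts of Lemma A.3 respectively, it suffices to prove (i) and (ii) with $\mathcal A(\delta)$ in place of $\mathcal D(X\delta)$. Put $x=\sqrt{2\log(p/s)}$.

(i) We have $(\Pi\delta)_{T^c}=\delta_{T^c}$, and so

$$\Gamma\le x\|\delta_{T^c}\|_1+\Big(\|\gamma_T\|_2^2+\sum_{j\notin T}(|\gamma_j|-x)_+^2\Big)^{1/2}\|\delta\|_2.$$

The expression in large parentheses has mean at most $s+pe^{-x^2/2}=2s$. Hence $\Gamma\le r\sqrt K(\nu(\delta)+o_P(1))$ uniformly on the set in question. Now apply (A.6), (A.1) and Lemma A.2.

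(ii) Passing to subsequences, assume that $v(\delta^0)$ converges to a vector of norm $\rho'\le\rho$. Let $s'=\lceil s\log(p/s)\rceil$. For small fixed $\epsilon>0$, the number of $j\notin T$ with $\gamma_j>(1-\epsilon)x$ is binomial, with mean at least $s(p/s)^\epsilon$ for large $n$. This mean is of larger order than $s'$. The $s'$ largest of these $\gamma_j$ therefore all exceed $(1-o_P(1))x$.

Let $\delta$ equal $\delta^0$ on $T$, equal $\nu r\sqrt s/s'$ on these $s'$ coordinates, and vanish elsewhere. Then

$$\nu(\delta)=\nu,\qquad\|\delta_{T^c}\|_2=o(r),\qquad\Gamma\ge r\sqrt K(\nu-o_P(1)).$$

Fix $0<\nu'<\nu$, and let $\hat w$ be the minimizer in (A.2) at the value $t'$ that attains $\mathcal L(\rho',\nu')$. By (A.1),

$$\partial_tV_n(v(\delta),t')=-\frac{\|u-\hat w\|_2^2}{2t'^2Kr^2}.$$

By Lemma A.2 and (A.8), this tends to $-\nu'^2/(2t'^2)$. Thus $\|u-\hat w\|_2/(r\sqrt K)\to\nu'$, and Lemma A.2 gives $\mathcal D(\hat w)/N\to\mathcal L(\rho',\nu')\le\mathcal L(\rho,\nu')$. Since $\nu'<\nu$, the second part of (A.6) applies with probability tending to one. Take $\nu'$ close to $\nu$. □

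### A.4. The limiting problem

Put

$$\Delta(\delta)=\frac{\|\beta^*+\delta\|_1-\|\beta^*\|_1}{r\sqrt s},\qquad P_n(\rho)=\min\{\Delta(\delta):\delta_{T^c}=0,\ \rho(\delta)\le\rho\}.$$

The function $P_n$ is convex and nonincreasing, with $P_n(0)=0$ and $P_n(\rho)\ge-\rho$ by (A.7). It is therefore 1-Lipschitz, and along subsequences it converges locally uniformly to a function $P$ with the same properties.

Under Condition (III), $P(\rho)=-\rho$. To see this, let $\iota=\mathrm{sign}(\beta^*)/\sqrt s$ and

$$\delta=-\rho r\Pi\iota=-\rho r\iota+\rho r(\theta^\top\iota)\theta,$$

so that $\rho(\delta)\le\rho$. The first term has entries of size at most $3\rho\lambda_0$, and the second has the signs of $\beta^*$. So no sign of $\beta^*$ changes for large $n$, and $\Delta(\delta)=-\rho\{1-(\theta^\top\iota)^2\}\to-\rho$.

For $c\ge0$ and $\rho,\nu\ge0$, define

$$\mathcal G_c(\rho,\nu)=\mathcal L(\rho,\nu)+c\{\nu+P(\rho)\}.$$

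Call a finite $c$ *admissible* if $c>1$, or if $\omega<1$ and $c>0$. For admissible $c$, put $(\rho_c,\nu_c)=(c,0)$ when $a=1$. When $a<1$, put $(\rho_c,\nu_c)=(ct_c^{1-a},ct_c)$, where $t_c$ is the unique root of

$$(1-a)t^{-a}+\omega c^{-2}t^{\omega-1}=1.\tag{A.9}$$

The substitution $d=t_c^a$ shows that $\rho_c+\nu_c$ equals $R_b(c)$ in Case W and $\bar R_b(c)$ in Case L.

**Lemma A.5.** *(i) If $c$ is admissible, then $\mathcal G_c\to\infty$ as $\rho+\nu\to\infty$, and every minimizer satisfies $\rho\le\rho_c$ and $\nu\le\nu_c$.*

*(ii) Let $P(\rho)=-\rho$ and $0\le c<\infty$, and suppose that $(\rho,\nu)$ minimizes $\mathcal G_c$. Then either $c$ is admissible and $(\rho,\nu)=(\rho_c,\nu_c)$, or $a=c=\rho=1$.*

**Proof.** For admissible $c$, the choice $t=1+\nu/c$ in $\mathcal L$ gives

$$\mathcal G_c(\rho,\nu)\ge\tfrac14\rho^2t^{a-1}-c^2t^{1-a}+\tfrac12(c\nu-t^\omega).$$

The last term grows linearly in $\nu$ and $t^{1-a}$ grows sublinearly. This proves the growth claim.

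If $a=1$, then $\omega=1$ and $\mathcal G_c=\rho^2/2+cP(\rho)+(c-1)\nu$, from which the other claims follow.

Let $a<1$. Then $\mathcal L(\rho,0)=\infty$ for $\rho>0$, so a minimizer other than the origin has $\nu>0$. By (A.8), its first order conditions give $\nu=ct$ and $\rho=\vartheta ct^{1-a}$ for some $\vartheta\in[0,1]$, with $\vartheta=1$ in (ii). In particular $c>0$. The first equation of (A.8) becomes

$$(1-a)\vartheta^2t^{-a}+\omega c^{-2}t^{\omega-1}=1.$$

The left side of (A.9) is strictly decreasing. Hence $t\le t_c$ in (i). In (ii), the equation forces $c$ to be admissible and $t=t_c$.

It remains to exclude the origin in (ii), where $\mathcal G_c=0$. For admissible $c$, (A.9) gives

$$\mathcal G_c(\rho_c,\nu_c)=-\tfrac12\{ac^2t_c^{1-a}+(1-\omega)t_c^\omega\}<0.$$

For $c=0$ we have $\mathcal G_0(0,1)<0$. For $\omega=1$ and $0<c\le1$, we have $\mathcal G_c(0,1)=c-1\le0$ and $\partial_\rho\mathcal G_c(0,1)=-c<0$. So $\mathcal G_c$ takes a negative value in each case. □

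### A.5. Proofs of the main results

**Proof of Theorems 3.2 and 3.5.** Write $\lambda=c_n\lambda_*$. By (A.1), the estimation error $\hat\delta$ minimizes

$$F_n(\delta)=\mathcal D(X\delta)/N+c_n\Delta(\delta),$$

and the normalized error in both theorems is $\|\hat\delta\|_1/(r\sqrt s)$. By (A.7),

$$\Delta(\delta)\ge\nu(\delta)+P_n(\rho(\delta)).\tag{A.10}$$

*Step 1: reduction to a deterministic argument.* Place all samples on one probability space. It suffices to show that every subsequence has a further subsequence along which the claims hold almost surely. By a diagonal argument and the Borel–Cantelli lemma, we can choose it so that $P_n\to P$ and the following two properties hold almost surely. First, any assumed limit of $c_n$ is attained. Second, each event of Lemma A.4 with rational parameters, and with $\delta^0$ attaining $P_n(\rho)$, occurs for all large $n$.

Fix such an outcome. Along this subsequence and any further one, we have:

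(a) If $(\rho(\delta_n),\nu(\delta_n))\to(\rho,\nu)$ with a finite limit, then $\liminf\mathcal D(X\delta_n)/N\ge\mathcal L(\rho,\nu)$.

(b) For rational $\rho,\nu>0$, there are $\delta_n$ with $\Delta(\delta_n)\le\nu+P_n(\rho)$ and $\limsup\mathcal D(X\delta_n)/N\le\mathcal L(\rho,\nu)$.

(c) If $\nu(\delta_n)$ is bounded and $\rho(\delta_n)\to\infty$, then $\mathcal D(X\delta_n)/N\to\infty$.

To obtain (c), apply (a) to $\delta_n/\rho(\delta_n)$, and use $\mathcal L(1,0)\ge1/2$, convexity and $\mathcal D(0)=0$. These three facts do not involve the penalty. What follows therefore applies to every sequence $c_n$.

Suppose that $c_n\to c<\infty$. The function $\mathcal L$ is continuous for $\nu>0$ and nonincreasing in $\nu$, so $\inf\mathcal G_c$ may be computed over positive rational points. By (b),

$$\limsup F_n(\hat\delta)\le\inf\mathcal G_c.\tag{A.11}$$

By (a) and (A.10), every finite limit point of $(\rho(\hat\delta),\nu(\hat\delta))$ then minimizes $\mathcal G_c$.

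*Step 2: upper bound.* Let $c$ be admissible. By Lemma A.5(i), choose $M$ such that $\mathcal G_c>0$ whenever $\rho+\nu=M$. Suppose that $\rho(\hat\delta)+\nu(\hat\delta)>M$ infinitely often. Scale $\hat\delta$ down until this sum equals $M$. By convexity, $F_n\le0$ at the scaled vectors, which contradicts (a) and (A.10).

Hence $(\rho(\hat\delta),\nu(\hat\delta))$ is bounded. By (A.7) and Lemma A.5(i),

$$\limsup\frac{\|\hat\delta\|_1}{r\sqrt s}\le\rho_c+\nu_c.$$

This proves part (i) of both theorems.

*Step 3: lower bound.* Let Condition (III) hold. Consider any subsequence along which $c_n\to c\in[0,\infty]$ and $\|\hat\delta\|_1/(r\sqrt s)$ stays below an integer $M$. Then $|\Delta(\hat\delta)|\le M$, and $\mathcal D(X\hat\delta)/N$ is bounded below by (a) and (c). So $F_n(\hat\delta)\ge-c_nM-O(1)$.

On the other hand, (b) with $(\rho,\nu)=(M+2,1)$ gives $F_n(\hat\delta)\le-c_n(M+1-o(1))+O(1)$. It follows that $c<\infty$.

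Since $F_n(\hat\delta)\le0$, the sequence $\mathcal D(X\hat\delta)/N$ is now bounded above, and (c) shows that $\rho(\hat\delta)$ is bounded. Let $(\rho,\nu,\bar\rho)$ be a limit point of $(\rho(\hat\delta),\nu(\hat\delta),\|\hat\delta_T\|_1/(r\sqrt s))$. Then $(\rho,\nu)$ minimizes $\mathcal G_c$, so $c>0$ by Lemma A.5(ii). Also $\bar\rho\le\rho$ by (A.7). The triangle inequality, (a) and (A.11) give

$$\mathcal L(\rho,\nu)+c(\nu-\bar\rho)\le\inf\mathcal G_c=\mathcal L(\rho,\nu)+c(\nu-\rho).$$

Hence $\bar\rho=\rho$, and the normalized error has limit $\rho+\nu$.

By Lemma A.5(ii), a finite limit of the normalized error can therefore occur in only two ways:

$$\text{$c$ is admissible and the limit is $\rho_c+\nu_c$;}\quad\text{or}\quad\text{$a=c=1$ and the limit is at least 1.}\tag{A.12}$$

With Step 2, this proves part (ii) of both theorems.

Finally, when $a=1$ the infimum of $\rho_c+\nu_c$ over admissible $c$ is 1. So (A.12) shows that, for every sequence $c_n$, the lower limit of the normalized error is at least $R_b^*$ in Case W and at least $\bar R_b^*$ in Case L. Step 2 with constant admissible $c_n$ gives the reverse inequality for the infimum over $\lambda$. This proves part (iii). □

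**Proof of Theorem 3.4.** (i) Since $\partial\log d/\partial\log c=-2/(c^2-1)$, the derivative $R_b'(c)$ has the sign of

$$c^2-\Big(b-1+\frac{2d}{1+d}\Big).$$

This expression is strictly increasing in $c$ and strictly decreasing in $b$. It is negative at $c^2=b-1$ and positive at $c^2=b+1$. The claims about $c^*(b)$ follow.

At $c=\sqrt b$ we have $d\le1$, so $R_b^*\le2\sqrt b$. Also $(1-2/b)^{b/2-1}\ge e^{-1}$, so $R_b(c)\ge e^{-1}(1-c^{-2})^{1-b/2}$. Dividing gives the stated inequality.

(ii) Pass to an almost surely convergent subsequence as above. By (A.12), every limit point $c$ of $\lambda/\lambda_0$ satisfies either $c>1$ and $R_b(c)=R_b^*$, or $b\le2$ and $c=1$. In both cases $c=c^*(b)$. The last assertion holds because the law of $X$ does not depend on $\beta^*$. □

**Proof of Lemma 3.6.** We use the notation of Case L, with $\tau=t\eta$.

(i) In the identity

$$\frac{\tau y}{1+\tau y}=\tau W_t+\frac{\tau\xi}{(1+\tau\mu)^2}-\frac{\tau^2\xi^2}{(1+\tau\mu)^2(1+\tau y)},$$

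the second term is centered, and the last fraction has conditional mean at most $\tau^2W_t$. By Lemma A.1, $\sum_i\tau y_i/(1+\tau y_i)$ has mean $K(t^a+o(1))$. Its variance is at most its mean, so after division by $K$ it tends to $t^a$. The sum is continuous in $\tau$, and strictly increasing unless all counts vanish. Taking $t$ on either side of 1 gives $\hat\eta/\eta\to1$.

(ii) By (A.5) with $v=0$, we have $\sum_i\xi_i^2\ge nm(t^{a-1}+o_P(1))$ for each $t>0$. Since $a<1$, it follows that $\|\xi\|_2^2/(nm)\to\infty$. The columns of $X$ outside $T$ are independent of $\xi$. Hence

$$\|\nabla\bar f(\beta^*)\|_\infty=\frac{\|X^\top\xi\|_\infty}n\ge(1-o_P(1))\frac{\|\xi\|_2}n\sqrt{2\log(p/s)},$$

which gives the claim. □
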